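# The Cost of Holistic Robust Training: Lower Bounds and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Holistic robust (HR) training, due to Bennouna, Lucas and Van Parys, minimizes a loss that certifies test performance under evasion, poisoning and statistical error. An epoch of it costs little more than an epoch of adversarial training (AT). We ask whether the same holds for the total cost of training. For convex $L$-Lipschitz losses, AT reaches accuracy $\varepsilon$ with $\Theta(L^2/\varepsilon^2)$ attack computations. We prove that minimizing the HR loss on $n$ points, with poisoning level $\alpha$ and statistical radius $r$, requires at least a constant times
$$\frac{L^2}{\varepsilon^2}+\min\Big\{n,\ \frac{L^2}{\varepsilon^2}\cdot\frac{r^2}{\alpha+\varepsilon}\Big\}$$
attack computations. We give algorithms that match this bound up to a constant on large data sets, and up to $\log^2(1/\varepsilon)$ on all data sets. Thus certification can raise the cost from $\varepsilon^{-2}$ to $\varepsilon^{-3}$, and adding protection against poisoning brings it back to $\varepsilon^{-2}$. Our algorithms use the largest loss over the whole input space, which the original algorithm replaces by a minibatch maximum. For fixed $r$, every method that does without it needs $\Omega(n\varepsilon^{-2/3})$ attacks.

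## 1 Introduction

Robust training is expensive because every gradient requires an attack on a training point. Any stronger form of robustness therefore raises the question of how many more attacks it takes.

**Adversarial Training.** AT minimizes the average of the attacked training losses (Madry et al., 2018). One attack on a random point gives an unbiased gradient. For convex losses, the number of attacks needed depends neither on the size of the data set nor on the number of parameters.

**Holistic Robust Training.** Bennouna et al. (2023) replace this average by a worst-case weighted average. The weights account for a fraction $\alpha$ of poisoned points and range over a Kullback–Leibler (KL) ball of radius $r$. Some weight may leave the data altogether and go to the largest loss over the input space. They prove that the resulting HR loss bounds the test loss of all models simultaneously with probability $1-e^{-rn+O(1)}$. They also prove that no smaller function has this property.

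**Training Cost.** The same authors argue that HR training is no harder than AT. Their algorithm adds one small conic program per minibatch, and on their larger benchmarks it takes under 6% more time per epoch. This leaves open how many epochs are needed. The HR loss is not an average, and its weights can put constant mass on a single point. A minibatch gradient may then be far from the true gradient.

### 1.1 Contributions

We determine the number of attacks needed to minimize the HR loss when the loss is convex in the model parameters.

We first prove the lower bound displayed in the abstract (Section 3). It holds for all randomized methods, even if the largest loss is known in advance. It also cannot be avoided by switching to another certificate with the same guarantee. On large data sets, HR training has the cost of AT, up to a constant, exactly when $r^2=O(\alpha+\varepsilon)$.

Second, we show that attacks on training points alone do not suffice to reach this cost (Section 4). This applies to the algorithm of Bennouna et al. (2023), whatever its batch size and learning rate.

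Finally, we give two algorithms that together attain the lower bound (Section 5). The first attacks one training point per step and solves no conic program. The second is for smaller data sets and uses a few full passes. For $L=1$ and fixed $r>0$, the results are as follows.

| Problem | Number of attacks |
|---|---|
| AT | $\Theta(\varepsilon^{-2})$ |
| HR, fixed $\alpha>0$ | $\Theta(\varepsilon^{-2})$ |
| HR, $\alpha=0$, $n\ge\varepsilon^{-3}$ | $\Theta(\varepsilon^{-3})$ |
| HR, $\alpha=0$, $n\le\varepsilon^{-3}$ | $\tilde\Theta(n+\varepsilon^{-2})$ |
| HR, attacking training points only | $\Omega(n\varepsilon^{-2/3})$ |

### 1.2 Related work

**Distributionally Robust Optimization.** Levy et al. (2020) obtain complexity bounds independent of $n$ for conditional value at risk and for $\chi^2$ balls. In both cases the weights have a bounded second moment, which HR weights need not have. Qi et al. (2022) treat the KL ball with its arguments in the opposite order. For general divergence balls on the data, Carmon and Hausler (2022) use $\tilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ queries. This is nearly optimal for the maximum of $n$ losses (Carmon et al., 2021).

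The HR loss differs from these objectives in that one of its terms dominates all the others and can be queried directly. We show that this changes the complexity. The factor $\varepsilon^{-2/3}$ on $n$ disappears, and a bound independent of $n$ becomes possible. Bennouna et al. (2022) derive finite and dual formulations of the HR loss, on which we build. We are not aware of an earlier oracle complexity bound for it.

**Lower Bounds.** Duchi and Namkoong (2021) and Li (2026) prove sample lower bounds for worst-case expectations over divergence balls. Our cubic bound comes from the many directions in which a model must be fitted. It is similar in spirit to the $T^{2/3}$ regret bound for logarithmic loss of Wu et al. (2022). The term $L^2/\varepsilon^2$ is classical (Nemirovski and Yudin, 1983; Braun et al., 2017), and Theorem 4.1 adapts the chain construction of Carmon et al. (2021). We include proofs of both.

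**Algorithmic Ideas.** Stochastic gradient descent on the dual of a divergence constraint is known to be unstable (Namkoong and Duchi, 2016). We stabilize it with a running budget, in the manner of virtual queues (Neely, 2010). Our second algorithm borrows importance sampling at a reference point (Carmon et al., 2021), contraction of the domain (Doikov and Nesterov, 2020), and a reduction for constraints (Cutkosky and Orabona, 2018). The new observation is that the reference weights stay valid on a copy of the whole domain scaled by one half. In Carmon et al. (2021) they are used on a ball of radius about $\varepsilon$.

## 2 Preliminaries: Training with an attack oracle

Let $z_1,\dots,z_n\in\mathcal Z$ be the training points, $\ell$ the loss, and $\mathcal N\ni0$ a bounded set of perturbations. Write
$$f_i(\theta)=\max_{z\in(z_i+\mathcal N)\cap\mathcal Z}\ell(\theta,z),\qquad f_0(\theta)=\max_{z\in\mathcal Z}\ell(\theta,z).$$
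By Section 5 of Bennouna et al. (2023), the HR loss is
$$H(\theta)=\max_{(q,d)\in\mathcal U}\ \sum_{i=0}^n d_if_i(\theta).\tag{1}$$
Here $\mathcal U$ consists of the pairs of probability vectors on $\{0,\dots,n\}$ with
$$q_0\le\alpha,\qquad q_i\le 1/n\ \ (i\ge1),\qquad \mathrm{KL}(q,d)=\sum_i q_i\log(q_i/d_i)\le r.$$
For $\alpha=r=0$ this is the AT loss.

**Assumption 2.1.** The parameter set $\Theta$ is compact and convex, has Euclidean diameter at most $1$, and may have any finite dimension. The functions $f_i$ are convex and satisfy $0\le f_i\le f_0\le1$ on $\Theta$. A *query* $(\theta,i)\in\Theta\times\{0,\dots,n\}$ returns $f_i(\theta)$ and a subgradient of norm at most $L$.

If $\ell$ takes values in $[0,1]$ and is convex and $L$-Lipschitz in $\theta$, a query is one exact attack followed by one gradient evaluation. A query to $f_0$ is an attack whose only constraint is to stay in $\mathcal Z$. Conversely, every family in Assumption 2.1 arises in this way. Take $\mathcal Z=\{z_0,\dots,z_n\}$ with the points far apart, and set $\ell(\theta,z_i)=f_i(\theta)$.

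A method knows $\Theta$ and the parameters, may be randomized, and sees the losses only through queries. It has *accuracy* $\varepsilon$ if its output $\hat\theta\in\Theta$ satisfies $\mathbb EH(\hat\theta)-\min H\le\varepsilon$ on every instance. Let $Q$ be the least number of queries with which this can be achieved for every $\Theta$.

Throughout, $L\ge1$, $\alpha\in[0,1/2]$, $r\in(0,1]$ and $\varepsilon\in(0,10^{-3}]$. The letters $c,C$ denote positive universal constants. We set
$$\kappa=1+\frac{r^2}{\alpha+\varepsilon},\qquad Q^\star=\frac{L^2}{\varepsilon^2}+\min\Big\{n,\ \frac{L^2}{\varepsilon^2}\cdot\frac{r^2}{\alpha+\varepsilon}\Big\}.$$

## 3 Certification and training cost

We begin with the reason why the HR loss can be harder to minimize than the AT loss. Suppose most training points have loss zero, while a fraction $\gamma$ have loss within $\Delta$ of the largest possible value. AT gives these rare points weight $\gamma$. The HR loss gives them weight of order at least $r$, provided that $\gamma\ge r\Delta$ and $\gamma\ge\alpha$. The second condition is needed because the rare points compete for weight with the mass $\alpha$ placed on $f_0$.

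Lowering all the rare losses by $\Delta\asymp\varepsilon/r$ then lowers $H$ by more than $\varepsilon$. A parameter set of diameter one has room to do this in $k\asymp L^2/\Delta^2$ orthogonal directions. Split the rare points into $k$ groups, each requiring a move in its own unknown direction. A method must then find most of the groups, which takes about $k/\gamma$ attacks. The choice $\gamma\asymp\alpha+\varepsilon$ gives our main lower bound.

**Theorem 3.1 (Cost of Certification).** *We have $Q\ge cQ^\star$. This holds even for methods that are told that $f_0\equiv1$.*

The proof is in Appendix B. The instance just described has affine losses, so neither smoothness nor higher derivatives would help on it.

One might hope that a different certificate is cheaper to train. Let $\mathcal N$ be a norm ball and $\alpha>0$. Call a function $A(\theta,\mathcal D_n)$ of the model and the empirical distribution *valid* if
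$$\limsup_{n\to\infty}\tfrac1n\log\Pr\big(A(\theta,\mathcal D_n)<\text{test loss of }\theta\big)\le-r$$
for every $\theta$, every data distribution and every admissible adversary. An admissible adversary poisons less than a fraction $\alpha$ of the data and perturbs test points within a compact subset of the interior of $\mathcal N$. Theorem C.5 of Bennouna et al. (2023) states that, for bounded losses continuous in $z$, every valid $A$ satisfies $A\ge H$ at every model and data set. Our instances have finite $\mathcal Z$, so continuity holds, and we obtain the following.

**Corollary 3.2.** *Let $A$ be valid. A method that guarantees $\mathbb EA(\hat\theta,\mathcal D_n)\le\min H+\varepsilon$ must make at least $cQ^\star$ queries.*

## 4 The largest loss term

Algorithm 1 of Bennouna et al. (2023) never queries $f_0$. It uses the largest attacked loss in the minibatch instead. The most favorable case for this substitution is $f_0=\max_{i\ge1}f_i$, where it is exact at full batch size. Even then it is costly, because the point that attains the maximum has to be found again as the model moves.

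**Theorem 4.1.** *Let $\varepsilon\le(\alpha+r)/50$. Suppose a method never queries $f_0$ and has accuracy $\varepsilon$ on all instances with $f_0=\max_{i\ge1}f_i$. Then it makes at least $cn\big((\alpha+r)/\varepsilon\big)^{2/3}$ queries.*

The proof is in Appendix B. For fixed $\alpha,r>0$, such a method needs $\Omega(\varepsilon^{-2/3})$ epochs however large $n$ is. We show next that access to $f_0$ reduces this to $O(\varepsilon^{-2})$ attacks in total.

## 5 Optimal HR training algorithms

Both algorithms work with a dual of (1). Define
$$\psi(w)=w-1-\log w,\qquad D(a,b)=a\,\psi(b/a),\qquad D(0,b)=b.$$
For $\xi\in[-1,1]$, $\lambda>0$ and a cap $W\in[4,\infty]$, let
$$\phi_W(\xi,\lambda)=\sup_{0<w\le W}\{w\xi-\lambda\psi(w)\},\qquad \chi(\xi,\lambda)=\max_{0\le m\le1}\{m\xi-\lambda D(\alpha,m)\}.$$
If $\xi<\lambda$, the maximizers are
$$w=\min\Big\{W,\frac{\lambda}{\lambda-\xi}\Big\},\qquad m=\min\Big\{1,\frac{\alpha\lambda}{\lambda-\xi}\Big\}.\tag{2}$$
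Otherwise we take $w=W$ and $m=1$. For $x=(\theta,v,\beta,\lambda)$ in $X=\Theta\times[0,1]\times[-1,0]\times(0,\infty)$, put
$$\Phi_W(x)=v+\lambda r+(1-\alpha)\beta+\frac1n\sum_{i=1}^n\big(\phi_W(f_i(\theta)-v,\lambda)-\beta\big)_++\chi(f_0(\theta)-v,\lambda).$$
This is a supremum of convex functions of $x$, and hence convex.

Let $w_i$ be the maximizer at $\xi=f_i(\theta)-v$, and $m$ the maximizer at $\xi=f_0(\theta)-v$. Let $s_i=1$ if $\phi_W(f_i(\theta)-v,\lambda)>\beta$, and $s_i=0$ otherwise. Whenever the $w_i$ are finite, a subgradient of $\Phi_W$ is the average over $i\in[n]$ of the vectors $g_i$ with components
$$g_i^\theta=s_iw_i\nabla f_i+m\nabla f_0,\quad g_i^v=1-s_iw_i-m,\quad g_i^\beta=1-\alpha-s_i,\quad g_i^\lambda=r-\tau_i.\tag{3}$$
Here $\tau_i=s_i\psi(w_i)+D(\alpha,m)$ is the amount of KL divergence that these weights use.

**Large Data Sets.** Weight removed from a training point can be placed on $f_0$ without lowering the objective. This lets us cap the weights at
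$$W=4+\frac{6r}{\alpha+\varepsilon}\tag{4}$$
with an error of $O(\varepsilon)$. The cap alone gives a second moment of $W^2$, which is too large. We therefore keep a budget $y$ that earns $r$ per step and pays $\tau_i$. As the budget runs low, $\lambda$ grows and the weights approach one. The budget is never overdrawn, and this limits the average squared weight to $O(1+rW)=O(\kappa)$.

> **Algorithm 1: Budgeted HR Training**
>
> **Specification:** cap $W$ from (4), step $h=\varepsilon/(200\kappa L)$, and $T=\lceil200\kappa L^2/\varepsilon^2\rceil$.
>
> **Input:** any $\theta\in\Theta$. Set $v=1$, $\beta=0$, $y=r$.
>
> For $t=1,\dots,T$:
> 1. Set $\lambda=(e^y-1)^{-1/2}$ and record $\theta_t=\theta$.
> 2. Draw $i$ uniformly from $[n]$, query $f_i$ and $f_0$ at $\theta$, and form $g_i$ by (3).
> 3. Update $(\theta,v,\beta)\leftarrow(\theta,v,\beta)-h\,(g_i^\theta/L,\ g_i^v,\ g_i^\beta)$ and project onto $\Theta\times[0,1]\times[-1,0]$.
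> 4. Update $y\leftarrow y+h(r-\tau_i)$.
>
> **Output:** the average of $\theta_1,\dots,\theta_T$.

**Theorem 5.1.** *Algorithm 1 has accuracy $C\varepsilon$. Consequently, $Q\le C\kappa L^2/\varepsilon^2$.*

**Smaller Data Sets.** When full passes are affordable, we can sample points according to their weights. Without a cap, $w_i=\lambda/u_i$, where $u_i=v+\lambda-f_i(\theta)$ is concave in $x$. The single constraint $v+\lambda\ge f_0(\theta)$ makes all the $u_i$ nonnegative. Moving halfway from a reference point to any point satisfying this constraint can therefore at most halve each $u_i$. So, for $\lambda$ in a fixed dyadic range, one full pass gives sampling probabilities that remain valid until the optimality gap is halved.

**Theorem 5.2.** *For every $M\ge2$, with $K=\lceil\log_M(1/\varepsilon)\rceil$,*
$$Q\le C\big(K^2n+KM^6L^2/\varepsilon^2\big).$$

Both proofs are in Appendix C. Taking $M=2$ or $M=\max\{2,\varepsilon^{-\delta/6}\}$, and combining with Theorems 3.1 and 5.1, gives the complexity of HR training.

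**Corollary 5.3 (Complexity of HR Training).** *For all $n$, we have $cQ^\star\le Q\le CQ^\star\log^2(1/\varepsilon)$. If $n\ge\kappa L^2/\varepsilon^2$ or $r^2\le\alpha+\varepsilon$, then $Q\le CQ^\star$. If $n\ge L^2\varepsilon^{-2-\delta}$ for some $\delta\in(0,1]$, then $Q\le CQ^\star/\delta^2$.*

## 6 Discussion & Conclusion

Whether HR training can be as cheap as AT depends on the ratio $r^2/(\alpha+\varepsilon)$. This ratio is below one for every choice with $\alpha>0$ in the validation grid of Bennouna et al. (2023). For those parameters, Algorithm 1 has the cost of AT up to a constant. Their robust overfitting experiment uses $\alpha=0$. For that choice and any fixed $r>0$, no method has the worst-case cost of AT on large data sets.

Our upper bounds need convexity and exact attacks, including the attack over all of $\mathcal Z$. They do not cover deep networks, and we report no experiments. The lower bounds apply to any class of losses that contains the convex ones. A logarithmic gap remains when $n$ is below or close to $L^2/\varepsilon^2$.

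## A Duality for the holistic robust loss

The function $D$ is nonnegative, positively homogeneous and, by the log-sum inequality, subadditive. For probability vectors, $\mathrm{KL}(q,d)=\sum_iD(q_i,d_i)$. We also use the elementary bounds
$$w\le3\psi(w)\ \text{ for } w\ge4,\qquad\qquad b\ge e^{-3}a\ \text{ if } a\ge\tfrac12\text{ and }D(a,b)\le1.\tag{5}$$

**Lemma A.1.** *For every $x\in X$ we have $H(\theta)\le\Phi_\infty(x)$. With $W$ as in (4), we have $H(\theta)\le\Phi_W(x)+2\varepsilon$.*

*Proof.* The set $\mathcal U$ is compact. Among the maximizers in (1), choose one with the largest $q_0$, and subject to this the largest $d_0$. Moving a common fraction of $q_i$ and $d_i$ to index $0$ neither raises the divergence nor lowers the objective. Hence $q_0=\alpha$, and $d_i=0$ whenever $i\ge1$ and $q_i=0$. For the remaining $i\ge1$, put $w_i=d_i/q_i$.

If $\alpha>0$, then $w_i\le d_0/\alpha$. Otherwise we could split $d_i+d_0$ between $i$ and $0$ in the ratio $q_i:\alpha$, which raises $d_0$ and does not raise the divergence. Since $D(\alpha,d_0)\le r$, (5) gives $w_i\le\max\{4,3r/\alpha\}$.

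Put $w_i'=\min\{w_i,W\}$ and $d_i'=q_iw_i'$, and assign the remaining mass to $d_0'\ge d_0$. Then $\sum_id_i'f_i\ge H(\theta)$. If $\alpha\ge\varepsilon$, the previous paragraph shows that $d'=d$. If $\alpha<\varepsilon$, then $W\ge3r/\varepsilon$, and by (5),
$$\mathrm{KL}(q,d')-\mathrm{KL}(q,d)\le\sum_{w_i>W}q_i\log\frac{w_i}W\le\sum_{w_i>W}\frac{q_iw_i}W\le\frac{3r}W\le\varepsilon .$$

Write $\phi_i=\phi_W(f_i-v,\lambda)$. Since $q_i\le1/n$ and $\sum_{i\ge1}q_i=1-\alpha$,
$$(1-\alpha)\beta+\frac1n\sum_{i\ge1}(\phi_i-\beta)_+\ge\sum_{i\ge1}q_i\phi_i.\tag{6}$$
Inserting $w_i'$ in $\phi_W$ and $d_0'$ in $\chi$ gives
$$\Phi_W(x)\ge\sum_id_i'f_i+\lambda\big(r-\mathrm{KL}(q,d')\big)\ge H(\theta)-\lambda\varepsilon.$$
This proves the second claim for $\lambda\le2$. The same computation without truncation proves the first claim. For $\lambda>2$, the cap in (2) is inactive, so $\Phi_W=\Phi_\infty$. ∎

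Call $q$ *sorted* if it is obtained from the uniform distribution on $[n]$ by moving mass $\alpha$ from the smallest losses to index $0$. The next lemma is a form of the duality of Bennouna et al. (2022), with the bounds on the multipliers that we need.

**Lemma A.2.** *Fix $\theta$ and a sorted $q$, and let $v=H(\theta)$.*

*(a) There are a maximizer $(q,d)$ in (1) and a number $\lambda\ge0$ with $v+\lambda\ge f_0$, such that if $\lambda>0$, then $\mathrm{KL}(q,d)=r$ and $(v+\lambda-f_i)d_i=\lambda q_i$ for all $i\ge0$.*

*(b) There are $\beta\in[-1,0]$ and $\lambda'\in[\varepsilon,\min\{1/r,1/\varepsilon\}]$ with $v+\lambda'\ge f_0$ and $\Phi_\infty(\theta,v,\beta,\lambda')\le H(\theta)+2\varepsilon$.*

*Proof.* Let $H_q\le H(\theta)$ be the maximum in (1) with $q$ fixed, attained at $d$. Since $r>0$, Slater's condition holds. Hence there are multipliers $v\in\mathbb R$ and $\lambda\ge0$ with
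$$v+\lambda r+\sum_{i=0}^n\big[b_i(f_i-v)-\lambda D(q_i,b_i)\big]\le H_q\tag{7}$$
for all $b\ge0$ for which the $D(q_i,b_i)$ are finite. Equality holds at $b=d$. If $\lambda>0$, complementary slackness and stationarity give the identities in (a).

Taking $b=ud$ with $u>0$ gives $(u-1)(H_q-v)\le\lambda\psi(u)$. Letting $u\to1$ from both sides shows that $v=H_q\in[0,1]$. Write $\xi_i=f_i-v$. Taking $b=q$ gives $\lambda r+\sum_iq_i\xi_i\le0$, so $\lambda\le1/r$. Letting $b_0\to\infty$ gives $v+\lambda\ge f_0$.

Let $\lambda'$ be the point of $[\varepsilon,1/\varepsilon]$ nearest to $\lambda$. It still satisfies $\lambda'\le1/r$ and $v+\lambda'\ge f_0$. Put $\phi_i=\phi_\infty(\xi_i,\lambda')$ and $S=\sup_{m\ge0}\{m\xi_0-\lambda'D(\alpha,m)\}$. We claim that
$$\lambda'r+\sum_{i\ge1}q_i\phi_i+S\le\varepsilon.\tag{8}$$
If $\lambda'\ge\lambda$, this follows from (7), because $D\ge0$ and $(\lambda'-\lambda)r\le\varepsilon$. Otherwise $\lambda'=1/\varepsilon$. Then $S=\alpha\phi_0$ and $\phi_i=-\lambda'\log(1-\xi_i/\lambda')\le\xi_i+\varepsilon$, so (8) follows from $\lambda r+\sum_iq_i\xi_i\le0$.

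Let $\beta_0=\min\{\phi_i:i\ge1,\ q_i>0\}$. Since $q$ is sorted and $\phi_\infty$ increases in $\xi$, equality holds in (6) at $\beta_0$. We have $\beta_0\ge-1$, because $\phi_i\ge\xi_i$. We have $\beta_0\le\varepsilon$ by (8), because $S\ge\alpha\beta_0$. The left side of (6) is 1-Lipschitz in $\beta$, and $\chi(\xi_0,\lambda')\le S$. So with $\beta=\min\{\beta_0,0\}$,
$$\Phi_\infty(\theta,v,\beta,\lambda')\le H_q+2\varepsilon.$$
This holds for arbitrarily small $\varepsilon$. Lemma A.1 therefore gives $H_q=H(\theta)$, which completes both parts. ∎

Finally, we bound the quantity $\tau_i$ in (3). Comparing the maximizers with $w=1$ and $m=\alpha$ gives
$$\lambda\tau_i\le|w_i-1|+|m-\alpha|.\tag{9}$$
By (2), $w_i\ge\lambda/(1+\lambda)$ and $m\ge\alpha\lambda/(1+\lambda)$. Hence also
$$\tau_i\le s_iw_i+1+2\log(1+1/\lambda).\tag{10}$$

## B Proofs of the lower bounds

In each proof we draw a random instance on which every method with too few queries has expected error above $\varepsilon$.

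### B.1 Proof of Theorem 3.1

We prove a lower bound for each term of $Q^\star$. In both instances, $f_0\equiv1$.

**The first term.** Let $s=100\varepsilon$, $k=\lfloor L^2/(4s^2)\rfloor\ge25$ and $\Theta=[-s/L,s/L]^k$. Draw $\sigma\in\{\pm1\}^k$ uniformly, and give every training point the loss
$$f(\theta)=\tfrac12+L\max_j\sigma_j\theta_j.$$
Then $H=1-b(1-f)$, where $b=\min_{\mathcal U}(1-d_0)$. Subadditivity gives $D(1-q_0,1-d_0)\le r$, so $b\ge e^{-3}/2\ge1/41$ by (5).

To answer a query, the oracle scans the coordinates in order of decreasing $|\theta_j|$, breaking ties by index. It reveals their signs until it meets one with $\sigma_j\theta_j=|\theta_j|$. That coordinate attains the maximum and supplies the subgradient. If there is no such coordinate, all signs are revealed.

A sign revealed for the first time ends the scan with conditional probability at least $1/2$. So each query reveals at most two new signs in expectation. Treat the output as query number $T+1$. We have $f(\hat\theta)<1/2$ only if all $k$ signs have then been revealed. If $T+1\le k/4$, this has probability at most $1/2$. Since $\min f=1/2-s$, the expected error is at least $s/82>\varepsilon$. Hence $Q\ge cL^2/\varepsilon^2$. This argument also covers $\alpha=r=0$, that is, AT.

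**The second term.** Put $\Delta=200\varepsilon/r$ and $\gamma_0=\max\{\alpha,200\varepsilon\}$. If $\gamma_0>r/12$, then $r^2/(\alpha+\varepsilon)\le2400$. If $\gamma_0n<1$, then $n<1/\varepsilon$. In either case the first term suffices, so assume that neither holds. Then $\Delta\le1/12$. Let
$$k=\min\{\lceil\gamma_0n\rceil,\lfloor L^2/\Delta^2\rfloor\},\qquad\mu=\lceil\gamma_0n/k\rceil,\qquad\gamma=k\mu/n.$$
We have $\gamma_0\le\gamma\le3\gamma_0$, and therefore
$$\max\{\alpha,r\Delta\}\le\gamma\le r/4.\tag{11}$$

Let $\Theta=[-\Delta/(2L),\Delta/(2L)]^k$, which has diameter at most one. Choose $k$ disjoint groups of $\mu$ indices uniformly at random. Independently, draw uniform signs $\sigma_1,\dots,\sigma_k$. The points of group $j$, which we call rare, have loss
$$1-\Delta/2-L\sigma_j\theta_j\in[1-\Delta,1].$$
All other training points have loss zero. At $\theta^\star=\sigma\Delta/(2L)$, every rare point has loss $1-\Delta$.

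*Step 1: the rare points carry weight at least $r/41$.* Apply Lemma A.2(a) at $\theta^\star$. A sorted $q$ gives mass $1/n$ to each rare point and total mass $q_B=1-\alpha-\gamma\ge1/2$ to the points of loss zero. Let $d_R$ and $d_B$ be the masses that $d$ gives to these two classes. Since $d_B>0$, we have $v<1$, and hence $\lambda>0$. With $\eta=v+\lambda-1\ge0$, the lemma gives $\mathrm{KL}(q,d)=r$ and
$$(1+\eta)d_B=\lambda q_B,\qquad(\Delta+\eta)d_R=\lambda\gamma,\qquad\eta\,d_0=\lambda\alpha.$$
It also shows that $d$ is proportional to $q$ within each class.

Suppose that $\eta\le\Delta$. By (5), $\lambda\ge d_B/q_B\ge e^{-3}$. By (11), $d_R\ge\lambda\gamma/(2\Delta)\ge r/41$.

Suppose instead that $\eta>\Delta$. Then $d_0\le2d_R$, because $\alpha\le\gamma$. Also $d_i\le(\lambda/\eta)q_i$ for all $i$, and summing gives $\lambda\ge\eta$. Thus $d_0\ge\alpha$ and $d_R\ge\gamma/2$. It follows that
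$$r=\mathrm{KL}(q,d)\le\log(1/d_B)+\gamma\log2\le\log(1/d_B)+r/2.$$
Hence $3d_R\ge1-d_B\ge1-e^{-r/2}\ge r/3$, and again $d_R\ge r/41$.

The pair $(q,d)$ is feasible in (1) for every $\theta$. Therefore
$$H(\theta)-H(\theta^\star)\ge\frac r{41}\cdot\frac1k\sum_{j=1}^k\Big(\frac\Delta2-L\sigma_j\theta_j\Big),\tag{12}$$
where every summand is nonnegative.

*Step 2: many groups are never seen.* Let a query reveal the group of the queried index and the sign of that group. We may then assume that no index is queried twice. By symmetry, each query falls in group $j$ with probability $\mu/n$. So if $T\le n/(2\mu)$, group $j$ is missed with probability at least $1/2$.

Conditionally on this event, $\sigma_j$ is uniform and independent of $\hat\theta$. The $j$-th summand of (12) then has mean $\Delta/2$. The expected error is thus at least $r\Delta/164>\varepsilon$. We conclude that
$$Q>\frac n{2\mu}=\frac k{2\gamma}\ge\min\Big\{\frac n6,\ \frac{L^2}{12\Delta^2\gamma_0}\Big\}\ge c\min\Big\{n,\ \frac{L^2r^2}{\varepsilon^2(\alpha+\varepsilon)}\Big\}.\qquad∎$$

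### B.2 Proof of Theorem 4.1

Let $k=\lfloor((\alpha+r)/(50\varepsilon))^{2/3}\rfloor\ge1$ and $a=k^{-3/2}/8$. Suppose the method makes $T\le nk/16$ queries. Let $\Theta$ be the ball of radius $1/2$ in $(\mathbb R^p)^k$, where $p\ge4(T+1)k/a^2$.

Draw independently a uniform unit vector $e_j$ in each block, and uniform indices $\pi(1),\dots,\pi(k)\in[n]$. Put $x_0=4ka$ and $x_j(\theta)=\langle e_j,\theta\rangle$. Define
$$F_j=\tfrac12(x_{j-1}-x_j-a)_+,\qquad f_i=\max\big(\{0\}\cup\{F_j:\pi(j)=i\}\big).$$
The oracle returns the gradient of the first maximizing $F_j$, or zero if $f_i(\theta)=0$. Assumption 2.1 holds with $f_0=\max_jF_j$.

All the $F_j$ vanish at $x_0\sum_je_j\in\Theta$, so $\min H=0$. The set $\mathcal U$ contains pairs with $d_0=\alpha$ and pairs with $d_0=1-e^{-r}$. Hence $H\ge(\alpha+r)f_0/3$. If $x_k(\theta)\le a$, then some difference $x_{j-1}-x_j$ is at least $3a$, and so
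$$H(\theta)\ge(\alpha+r)a/3.\tag{13}$$

Run the method against a modified oracle with a counter $J$, initially zero. On a query $(\theta,i)$, it first increases $J$ by one if $J<k$ and $i=\pi(J+1)$. It then answers as if only $F_1,\dots,F_J$ existed. We bound two events in this run.

First, when the counter reaches $J<k$, the index $\pi(J+1)$ is uniform and independent of the past. It affects no answer until it is queried. So the next increase takes fewer than $n/8$ queries with probability at most $1/8$. To reach $J=k$ within $T$ queries, at least $k/2$ increases must be this fast. By Markov's inequality, this has probability at most $1/4$.

Second, while $J<j$, the answers do not depend on $e_j$. By Chebyshev's inequality and a union bound, the probability that some query or output chosen while $J<j$ has $|x_j|>a/2$, for some $j$, is at most $(T+1)k/(pa^2)\le1/4$.

Suppose that neither event occurs. At a query chosen with counter $J$, all the $F_j$ with $j\ge J+2$ vanish. The function $F_{J+1}$ is included whenever it belongs to the queried index. So the modified run coincides with the true run. Moreover $|x_k(\hat\theta)|\le a/2$. By (13), the expected error is at least $(\alpha+r)k^{-3/2}/48>\varepsilon$. ∎

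## C Proofs of the upper bounds

Let $x^\star=(\theta^\star,v^\star,\beta^\star,\lambda^\star)$ be the point given by Lemma A.2(b) at a minimizer $\theta^\star$ of $H$. It suffices to reach accuracy $C\varepsilon$, since replacing $\varepsilon$ by $\varepsilon/C$ changes the stated bounds only by a constant factor.

### C.1 Proof of Theorem 5.1

Let $x_t$, $y_t$, $\lambda_t$, $g_t$ and $\tau_t$ denote the values used in step $t$. Let $\omega_t\le W$ be the value of $s_iw_i$ in that step. Steps 1 and 2 below hold for every realization of the sampled indices.

*Step 1: the budget is never overdrawn.* We show by induction that
$$y_t\ge r/10,\qquad h\tau_t\le\min\{y_t/2,\ 1/10\}.\tag{14}$$
Assume that $y_t\ge r/10$, as holds for $t=1$. Note that $y_t=\log(1+\lambda_t^{-2})$ and $y_t\le1+hT$.

If $\lambda_t\ge2$, then (2) gives $|w_i-1|\le2/\lambda_t$ and $|m-\alpha|\le1/\lambda_t$. By (9),
$$\tau_t\le3/\lambda_t^2\le4y_t\le1.$$
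Since $h\le1/200$, the second bound in (14) follows. Moreover $y_{t+1}\ge(1-4h)y_t+hr\ge r/10$.

If $\lambda_t<2$, then $y_t>1/5$. By (10) and $(1+1/\lambda_t)^2\le2e^{y_t}$,
$$\tau_t\le\omega_t+2+y_t.\tag{15}$$
Thus $h\tau_t\le h(W+3)+h^2T\le13/200+1/100<1/10$. Again the second bound in (14) follows, and $y_{t+1}\ge1/10$. This completes the induction.

Summing the updates of $y$, and using $hT\ge1$, gives
$$\sum_t\tau_t=rT+(y_1-y_{T+1})/h\le2rT.$$
By (5), $\omega_t^2\le16+3W\tau_t$. Since $rW\le6\kappa$,
$$\sum_t\omega_t^2\le52\kappa T.\tag{16}$$

*Step 2: regret.* We have $\|g_t^\theta\|\le L(1+\omega_t)$, $|g_t^v|\le1+\omega_t$ and $|g_t^\beta|\le1$. By (16) and the standard bound for projected gradient descent, the coordinates $(\theta,v,\beta)$ contribute at most $CL(1/h+h\kappa T)$ to $\sum_t\langle g_t,x_t-x^\star\rangle$.

For the coordinate $\lambda$, put $\Lambda(y)=(e^y-1)^{-1/2}$ and $P(y)=\int_0^y\Lambda$. Then $0\le P\le\pi$ and $|\Lambda'|=(\Lambda+\Lambda^3)/2$. By (14), every $y$ between $y_t$ and $y_{t+1}$ is at least $\max\{y_t/2,\ y_t-1/10\}$. For such $y$,
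$$\frac{\Lambda(y)^2}{\lambda_t^2}=e^{y_t-y}\,\frac{1-e^{-y_t}}{1-e^{-y}}\le2e^{1/10},$$
and so $|\Lambda'(y)|\le2(\lambda_t+\lambda_t^3)$. Since $y_{t+1}=y_t+hg_t^\lambda$, Taylor's theorem gives
$$hg_t^\lambda\lambda_t\le P(y_{t+1})-P(y_t)+h^2(g_t^\lambda)^2(\lambda_t+\lambda_t^3).$$

The last term is at most $Ch^2(1+\omega_t^2)$. Indeed, if $\lambda_t\ge2$, then $|g_t^\lambda|\le\max\{r,\tau_t\}\le10y_t\le10/\lambda_t^2$. If $\lambda_t<2$, then $|g_t^\lambda|\le\omega_t+2+y_t$ by (15), while $\lambda_t+\lambda_t^3\le5\lambda_t$ and $y^2\Lambda(y)$ is bounded.

In addition, $-\lambda^\star\sum_tg_t^\lambda=\lambda^\star(y_1-y_{T+1})/h\le\lambda^\star r/h\le1/h$. Adding all coordinates and using (16), we obtain
$$\frac1T\sum_t\langle g_t,x_t-x^\star\rangle\le CL\Big(\frac1{hT}+h\kappa\Big)\le C\varepsilon.$$

*Step 3: conclusion.* Given the past, the mean of $g_t$ is a subgradient of $\Phi_W$ at $x_t$. By convexity of $H$, Lemma A.1, the inequality $\Phi_W\le\Phi_\infty$ and Lemma A.2(b),
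$$\mathbb EH(\hat\theta)\le\frac1T\sum_t\mathbb E\Phi_W(x_t)+2\varepsilon\le\Phi_W(x^\star)+C\varepsilon\le\min H+C\varepsilon.\qquad∎$$

### C.2 Proof of Theorem 5.2

Write $\Phi=\Phi_\infty$ and $u_i(x)=v+\lambda-f_i(\theta)$. Each $u_i$ is concave, and $u_i\ge u_0$. Where $u_0>0$, we have $w_i=\lambda/u_i$ and $\phi_\infty(f_i-v,\lambda)=\lambda\log w_i$.

We make one run for each $b\in\{\varepsilon,\varepsilon M,\varepsilon M^2,\dots\}$ with $b\le\min\{1/r,1/\varepsilon\}$. There are at most $2K+1$ runs. We evaluate $H$ at the output of each, using $n+1$ queries, and return the best. It is therefore enough to analyze a run with $\lambda^\star\in[b,Mb]$.

The run takes place in $X_b=\Theta\times[0,1]\times[-1,0]\times[b,Mb]$. We use the Euclidean norm in the coordinates $(L\theta,v,\beta,\lambda/b)$. Then $X_b$ has diameter at most $2LM$. By (3), (9) and $br\le1$, in these coordinates
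$$\|g_i\|\le C(1+w_i).\tag{17}$$
The run consists of $K$ rounds. Each starts from a reference point $\bar x\in X_b$ with $u_0(\bar x)>0$ and has two parts.

*Part 1: a full pass.* Query all functions at $\bar\theta$. If $\frac1n\sum_i(w_i-1)_+>1$, raise $\bar v$ until this average equals one. This happens before $\bar v$ reaches $1$, where all $w_i\le1$.

At the new point, $w_i>1$ implies $s_i=1$, because $\beta\le0$. So the average of the $g_i^v$ is nonpositive, and by convexity $\Phi$ has not increased. Whether or not $\bar v$ was raised, the weights $\bar w_i$ at $\bar x$ now have mean at most two. Choose probabilities $p_i$ proportional to $1+\bar w_i$. Then $np_i\ge(1+\bar w_i)/3$.

*Part 2: stochastic steps.* Start from any $\hat x_1\in X_b$. In step $t$, query $f_0$ to compute the value and a subgradient of the convex function $\rho=(-u_0)_+$ at $\hat x_t$, taking the subgradient zero where $\rho=0$. Its norm is at most two, since $\rho>0$ forces $b<1$.

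Let $\tilde x_t$ be $\hat x_t$ with $v$ raised by $\rho(\hat x_t)$. Then $\tilde x_t\in X_b$ and $u_0(\tilde x_t)\ge0$. Put
$$x_t=\tfrac1M\bar x+\big(1-\tfrac1M\big)\tilde x_t.$$
By concavity, $u_i(x_t)\ge u_i(\bar x)/M$ for all $i\ge0$. Since also $\lambda_t\le M\bar\lambda$, we get $w_i(x_t)\le M^2\bar w_i$.

Draw $i\sim p$, query $f_i$ and $f_0$ at the model of $x_t$, and set $\hat g_t=g_i/(np_i)$. By (17), $\|\hat g_t\|\le CM^2$. Obtain $\hat x_{t+1}$ from $\hat x_t$ by a projected gradient step on $X_b$ with gradient $\hat g_t+\nabla\rho(\hat x_t)$. After $T$ steps, the average $x^+$ of the $x_t$ becomes the next reference point. It satisfies $u_0(x^+)>0$.

*Progress in one round.* The conditional mean $G_t$ of $\hat g_t$ is a subgradient of $\Phi$ at $x_t$, and $G_t^v\le1$ by (3). Since $\rho(x^\star)=0$,
$$\langle G_t,\tilde x_t-x^\star\rangle\le\langle G_t,\hat x_t-x^\star\rangle+\rho(\hat x_t)\le\langle G_t+\nabla\rho(\hat x_t),\hat x_t-x^\star\rangle.$$
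With step size $L/(M\sqrt T)$, the expected average of the right side is at most $CLM^3/\sqrt T$.

Let $x^\circ=\bar x/M+(1-1/M)x^\star$. Then $\Phi(x_t)-\Phi(x^\circ)\le(1-1/M)\langle G_t,\tilde x_t-x^\star\rangle$. Applying convexity at $x^+$ and at $x^\circ$ gives, conditionally on $\bar x$,
$$\mathbb E\Phi(x^+)-\Phi(x^\star)\le\frac{\Phi(\bar x)-\Phi(x^\star)}M+\frac{CLM^3}{\sqrt T}.$$

*Conclusion.* Start from $(\theta,1,0,b)$ with any $\theta\in\Theta$. There $u_0>0$ and $\Phi\le2$, while $\Phi(x^\star)\ge0$. In round $j$, use $T_j=\lceil2^{j-K}M^6L^2/\varepsilon^2\rceil$ steps. The expected gap after $K$ rounds is at most
$$2M^{-K}+C\varepsilon\sum_{j=1}^KM^{-(K-j)}2^{(K-j)/2}\le C\varepsilon.$$
By Lemmas A.1 and A.2(b), the final model has accuracy $C\varepsilon$. One run makes $O(Kn+M^6L^2/\varepsilon^2)$ queries, and there are $O(K)$ runs. ∎
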